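\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\DeclareMathOperator{\Dom}{dom}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\{0,1\}^*}

\title{\textbf{A short proof of the fixed point theorems\\ on partial randomness}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{quotation}
\noindent\textbf{Abstract.}
Tadaki associated with an optimal prefix-free machine a partition function
$Z(T)$, a free energy $F(T)$, an energy $E(T)$, and an entropy $S(T)$.
He proved that a temperature $T\in(0,1)$ at which one of these quantities is
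computable is weakly Chaitin $T$-random and $T$-compressible, and that it is
Chaitin $T$-random if the quantity is $E(T)$ or $S(T)$.
We give one short proof of all these fixed point theorems.
We solve for the temperature at which the system of the first $k$ halting
programs takes the given computable value.
These temperatures form a computable sequence whose error is comparable to
the tail of an explicit series, and Chaitin's argument for $\Omega$ converts
this into both complexity bounds.
A further counting argument determines, under the same hypotheses, the
complexity of the first $n$ bits of $T$ up to an additive constant.
\end{quotation}

\begin{quotation}
\noindent\textit{Key words\/}:
partial randomness, fixed point theorem, program-size complexity,
Chaitin $\Omega$ number, thermodynamic quantities
\end{quotation}

\begin{quotation}
\noindent\textbf{AMS subject classifications (2020)}\;
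68Q30, 03D32, 03D78
\end{quotation}

\section{Introduction}

Algorithmic information theory (AIT) measures the randomness of a binary
string $s$ by its program-size complexity $H(s)$, the length of a shortest
self-delimiting program for $s$.
A real number has partial randomness $T$ when, roughly speaking, its first $n$
bits have complexity $Tn$.

In \cite{T08}, Tadaki treated halting programs as the states of a physical
system, with length as energy, and defined the partition function $Z(T)$,
free energy $F(T)$, energy $E(T)$, and entropy $S(T)$ of this system at
temperature $T$.
He showed that if $T\in(0,1)$ and $Z(T)$ is computable, then the partial
randomness of $T$ is $T$ itself.
The main results of \cite{T12} are the corresponding fixed point theorems for
$F$, $E$, and $S$.

In this paper we give a simpler proof of these theorems.
Let $Q$ be one of the four quantities, and let $Q_k$ be the same quantity for
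the first $k$ halting programs.
We define $t_k$ by the equation
\[
  Q_k(t_k)=Q(T).
\]
If $Q(T)$ is computable, then so is the sequence $\{t_k\}$.
By the mean value theorem, its distance from $T$ is comparable to the
truncation error $\abs{Q(T)-Q_k(T)}$, which can be read off from the
definition of $Q$.
Thus $T$ has a computable approximation of the same kind as Chaitin's
$\Omega$, and can be analyzed in the same way.
The proof uses only calculus, Kraft's inequality, and two elementary
inequalities for $H$.

Section~\ref{sec:pre} fixes notation.
Section~\ref{sec:prev} recalls the thermodynamic quantities and the earlier
proofs, and says what we borrow from them.
Section~\ref{sec:main} states the fixed point theorems and proves the one
lemma that we need, and Section~\ref{sec:proof} finishes the proof.
Section~\ref{sec:prop} is a supplement, not used in that proof, in which we
sharpen the conclusions.

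\section{Preliminaries}\label{sec:pre}

\subsection{Basic notation}

We write $\N=\{0,1,2,\dotsc\}$ and $\N^+=\N\setminus\{0\}$, and $\abs{s}$ for
the length of $s\in\X$.
For $\alpha\in(0,1)$, the string $\alpha_n$ consists of the first $n$ bits of
$\alpha$; that is, it is the $n$-bit numeral of $\lfloor 2^n\alpha\rfloor$.
For positive $B_k$, the notation $A_k\asymp B_k$ means that there is $K\ge1$
with $B_k/K\le A_k\le KB_k$ for all large $k$.
Implied constants may depend on the temperature $T$, but never on $k$ or $n$.

A real is \textit{computable} if an algorithm approximates it by rationals to
any requested precision.
A sequence of reals is \textit{computable} if one algorithm does so for all its
terms.
A true strict inequality between such reals can be confirmed in finite time.
Whenever we search for an object satisfying a strict inequality, we test all
candidates in parallel.

\subsection{Algorithmic information theory}

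We fix an optimal prefix-free machine $U$, called an optimal computer in
\cite{T12}, and put $H(s)=\min\{\abs{p}: U(p)=s\}$.
Integers are coded by their sign and binary numeral.
We use two standard consequences of optimality \cite{C75,DH10}.
For every partial recursive function $\Psi$, wherever it is defined,
\begin{equation}\label{H1}
  H(\Psi(s_1,\dots,s_r))\le H(s_1)+\dots+H(s_r)+O(1),
\end{equation}
and for all $s\in\X$,
\begin{equation}\label{H2}
  H(s)\le\abs{s}+2\log_2(\abs{s}+1)+O(1).
\end{equation}

Let $p_1,p_2,\dotsc$ be a recursive enumeration of $\Dom U$ without
repetitions, and put $\ell_i=\abs{p_i}$.
Since $\Dom U$ is infinite and prefix-free, we have $\ell_i\ge1$,
$\ell_i\to\infty$, and
\[
  \Omega=\sum_{i=1}^\infty 2^{-\ell_i}\le 1 .
\]

\subsection{Partial randomness}

\begin{definition}[Tadaki \cite{T02}]
Let $\alpha,T\in(0,1)$. The real $\alpha$ is called
\begin{enumerate}
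  \item \emph{weakly Chaitin $T$-random} if $H(\alpha_n)\ge Tn-O(1)$;
  \item \emph{Chaitin $T$-random} if $H(\alpha_n)-Tn\to\infty$;
  \item \emph{$T$-compressible} if $H(\alpha_n)\le Tn+o(n)$.
\end{enumerate}
\end{definition}

\section{The previous results}\label{sec:prev}

From now on $T$ denotes a fixed temperature and $x$ a variable one.

\begin{definition}[thermodynamic quantities, Tadaki \cite{T08}]
For $k\in\N^+$ and $x\in(0,1)$, let
\[
  Z_k(x)=\sum_{i=1}^k 2^{-\ell_i/x},\qquad
  W_k(x)=\sum_{i=1}^k \ell_i\,2^{-\ell_i/x},
\]
\[
  F_k(x)=-x\log_2 Z_k(x),\qquad
  E_k(x)=\frac{W_k(x)}{Z_k(x)},\qquad
  S_k(x)=\frac{E_k(x)-F_k(x)}{x}.
\]
The limits as $k\to\infty$ are denoted by $Z$, $W$, $F$, $E$, and $S$.
\end{definition}

These limits exist.
Indeed, for fixed $b\in\N$ and $v\in(0,1)$ we have
$\ell^b2^{-\ell/x}=O(2^{-\ell})$ uniformly in $x\in(0,v]$, so
$\sum_i\ell_i^b2^{-\ell_i/x}$ converges uniformly on $(0,v]$.
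Since
\begin{equation}\label{deriv}
  \frac{d}{dx}2^{-\ell/x}=\frac{\ln2}{x^2}\,\ell\,2^{-\ell/x},
\end{equation}
the functions $Z_k$ and $W_k$ converge \emph{together with their first
derivatives, uniformly on compact subsets of $(0,1)$}.
As $Z_k\ge Z_1>0$, the same holds for $F_k$, $E_k$, and $S_k$.
In particular all the limits are continuously differentiable.

The first fixed point theorem was the following. Our proof covers it too.

\begin{theorem}[Tadaki \cite{T08}]\label{thm:Z}
Let $T\in(0,1)$ have computable partition function $Z(T)$.
Then $T$ is weakly Chaitin $T$-random and $T$-compressible.
\end{theorem}

Tadaki \cite{T12} extended it to $F$, $E$, and $S$ by means of four general
criteria: two for randomness, one for the right-computability of $T$, and one
for compressibility.\footnote{These are Theorems 4.6--4.9 in the arXiv version
of \cite{T12}, to which our comparisons refer. The theory is continued in
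\cite{T12b}. It is also the subject of the monograph \cite{T19}, which we have
not consulted.}
Each has between three and six conditions.
He verifies them by estimating increments in $k$, including those of the
specific heat $E_k'$, uniformly over intervals of temperatures.
The compressibility criterion needs the right-computability of $T$, an
auxiliary partially random real at a second temperature, and a limit in which
that temperature tends to $1$.
The sequence $\{t_k\}$ lets us replace the four criteria by one lemma with one
hypothesis, and omit the increment estimates and all three of these auxiliary
steps.

Several ingredients below are not new.
The lower bound in Lemma~\ref{lem} is Chaitin's argument for the randomness of
$\Omega$ \cite{C75}, in the weighted form used by Tadaki \cite{T02,T08,T12}.
The upper bound, like Tadaki's, uses the bits of a halting sum to locate a
late stage of the enumeration.
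Comparing complexities of reals through the errors of their approximations goes
back to Solovay (see \cite{DH10}), and following such errors through a smooth
function is in the spirit of Miller \cite{M17}.
The identities in Section~\ref{sec:slope} are classical thermodynamics and also
appear in \cite{T12}.
Our contribution is the reduction to the sequence $\{t_k\}$.

\section{The main results}\label{sec:main}

The theorems to be proved are Theorems 4.1--4.3 of Tadaki \cite{T12}.

\begin{theorem}[free energy]\label{thm:F}
Let $T\in(0,1)$ have computable free energy $F(T)$.
Then $T$ is weakly Chaitin $T$-random and $T$-compressible.
\end{theorem}

\begin{theorem}[energy]\label{thm:E}
Let $T\in(0,1)$ have computable energy $E(T)$.
Then $T$ is Chaitin $T$-random and $T$-compressible.
\end{theorem}

\begin{theorem}[entropy]\label{thm:S}
Let $T\in(0,1)$ have computable entropy $S(T)$.
Then $T$ is Chaitin $T$-random and $T$-compressible.
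\end{theorem}

All the information theory in the proof is contained in the next lemma.
For $a\in\{0,1\}$ put
\[
  R^{(a)}_k=\sum_{i>k}\ell_i^{\,a}\,2^{-\ell_i/T}.
\]

\begin{lemma}\label{lem}
Let $T\in(0,1)$ and $a\in\{0,1\}$.
Suppose that a computable sequence of reals $\{t_k\}_{k\ge k_0}$ satisfies
$t_k-T\asymp R^{(a)}_k$. Then, as $n\to\infty$,
\[
  Tn+aT\log_2 n-O(1)\le H(T_n)\le Tn+O(\log n).
\]
\end{lemma}

\begin{proof}
Write $R_k=R_k^{(a)}$.
After increasing $k_0$, we have a constant $K$ with
$R_k/K\le t_k-T\le KR_k$ for all $k\ge k_0$. In particular $t_k\to T$.

\emph{Lower bound.}
Given $T_n$, form the rational $r=(\lfloor2^nT\rfloor+1)2^{-n}$, which lies in
$(T,T+2^{-n}]$, and find $k\ge k_0$ with $t_k<r$.
Then $R_k\le K2^{-n}$.
Let $s$ be the first string other than $U(p_1),\dots,U(p_k)$, and put $h=H(s)$.
We have computed $s$ from $T_n$, so $h\le H(T_n)+O(1)$ by \eqref{H1}.
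A shortest program for $s$ is some $p_i$ with $i>k$.
Hence $h^a2^{-h/T}\le R_k\le K2^{-n}$, which gives
\[
  h\ge Tn+aT\log_2h-O(1).
\]
Since $h\ge1$, this implies $h\ge Tn-O(1)$, and so $\log_2h\ge\log_2n-O(1)$.
Substituting back proves the lower bound.

\emph{Upper bound.}
Put $m=\lceil Tn+aT\log_2n\rceil$.
Let $n$ be so large that $m\le n$ and that $\ell^a2^{-\ell(1/T-1)}$ decreases
in $\ell$ for $\ell\ge m$.
Let $\sigma$ be the $m$-bit numeral of the integer $j$ with
$j<2^m\Omega\le j+1$.
Given $\sigma$, we know $m$ and $j$, and can find $k\ge k_0$ with
$\sum_{i\le k}2^{-\ell_i}>j2^{-m}$.
Then $\sum_{i>k}2^{-\ell_i}<2^{-m}$.
In particular $\ell_i>m$ for all $i>k$, and therefore
\begin{equation}\label{tail}
  R_k\le m^a2^{-m(1/T-1)}\sum_{i>k}2^{-\ell_i}
  \le m^a2^{-m/T}\le (m/n)^a2^{-n}\le2^{-n}.
\end{equation}
Thus $0<t_k-T\le K2^{-n}$.
Given also $n$, compute an integer $z$ with $\abs{z-2^nt_k}\le1$.
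The integer $e=\lfloor2^nT\rfloor-z$ satisfies $\abs{e}\le K+2$, and $T_n$ is
computed from $\sigma$, $n$, and $e$.
By \eqref{H1} and \eqref{H2}, $H(T_n)\le m+O(\log n)=Tn+O(\log n)$.
\end{proof}

\section{The proofs of the main results}\label{sec:proof}

We prove Theorems~\ref{thm:Z} and \ref{thm:F}--\ref{thm:S} together.
Let $(Q,a)$ be one of the pairs
\[
  (Z,0),\qquad(-F,0),\qquad(E,1),\qquad(S,1),
\]
and let $Q_k$ be $Z_k$, $-F_k$, $E_k$, or $S_k$ accordingly.
Fix $T\in(0,1)$ such that $Q(T)$ is computable.

\subsection{The derivative}\label{sec:slope}

We claim that $Q'>0$ on $(0,1)$.
The numbers $\pi_i=2^{-\ell_i/x}/Z(x)$ lie in $(0,1)$ and sum to $1$, and
$E=\sum_i\pi_i\ell_i$. By \eqref{deriv},
\begin{align*}
  Z'&=\frac{\ln2}{x^2}\,W>0,\\
  -F'&=\log_2Z+\frac{E}{x}=S=-\sum_i\pi_i\log_2\pi_i>0,\\
  E'&=\frac{\ln2}{x^2}\Bigl(\sum_i\pi_i\ell_i^2-E^2\Bigr)
     =\frac{\ln2}{x^2}\sum_i\pi_i(\ell_i-E)^2>0,
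\end{align*}
the last because the $\ell_i$ are not all equal.
Differentiating $xS=E-F$ and using $F'=-S$ gives $S'=E'/x>0$.

\subsection{The truncation error}

We claim that
\begin{equation}\label{error}
  Q(T)-Q_k(T)\asymp R^{(a)}_k .
\end{equation}
Evaluate all functions at $T$.
By definition $Z-Z_k=R^{(0)}_k$ and $W-W_k=R^{(1)}_k$, and the first of these
settles the case $Q=Z$.
Both tails tend to $0$, and $R^{(0)}_k=o(R^{(1)}_k)$ because $\ell_i\to\infty$.
Since $Z_k\to Z>0$, $E_k\to E$, and $W_k=E_kZ_k$, the other three cases follow:
\begin{align*}
  F_k-F&=T\log_2\bigl(1+R^{(0)}_k/Z_k\bigr)\asymp R^{(0)}_k,\\
  E-E_k&=\frac{W-E_kZ}{Z}=\frac{R^{(1)}_k-E_kR^{(0)}_k}{Z}\asymp R^{(1)}_k,\\
  S-S_k&=\frac{(E-E_k)+(F_k-F)}{T}\asymp R^{(1)}_k.
\end{align*}

\subsection{Solving for the temperature}\label{sec:solve}

Choose rationals $u,v$ with $0<u<T<v<1$.
On $[u,v]$ the function $Q'$ is continuous and positive, and $Q_k\to Q$ and
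$Q_k'\to Q'$ uniformly.
So there are $L,k_0\in\N^+$ such that, for all $k\ge k_0$,
\[
  1/L\le Q_k'\le L\ \text{ on }[u,v]
  \qquad\text{and}\qquad
  Q_k(u)<Q(T)<Q_k(v).
\]
Hence exactly one $t_k\in(u,v)$ satisfies $Q_k(t_k)=Q(T)$.
The sequence $\{t_k\}_{k\ge k_0}$ is computable: to approximate $t_k$ within
$2^{-n}$, search for a rational $r\in[u,v]$ with
$\abs{Q_k(r)-Q(T)}<2^{-n}/L$.
This is the only use of the computability of $Q(T)$.
By the mean value theorem, for some $\xi_k\in[u,v]$,
\[
  Q(T)-Q_k(T)=Q_k(t_k)-Q_k(T)=Q_k'(\xi_k)\,(t_k-T).
\]
Together with \eqref{error}, this gives $t_k-T\asymp R^{(a)}_k$.

Lemma~\ref{lem} now applies.
Its upper bound shows that $T$ is $T$-compressible.
Its lower bound shows that $T$ is weakly Chaitin $T$-random, and Chaitin
$T$-random when $a=1$.
This proves Theorems~\ref{thm:Z}, \ref{thm:F}, \ref{thm:E}, and~\ref{thm:S}.
\qed

\begin{remark}
The one-sided statements proved along the way in \cite{T12} follow as well.
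Call $\alpha$ right-computable (left-computable) if the rationals above (below)
$\alpha$ form a recursively enumerable set.
If $Q(T)$ is only right-computable, the relation $t_k<r$ is still recursively
enumerable in $(k,r)$.
This is all that the lower bound uses, and it makes $T=\inf_kt_k$
right-computable, provided $k_0$ is large.
If $Q(T)$ is left-computable and $T$ is right-computable, then from $k$ we can
find a rational in $(T,t_k)$, and it can replace $t_k$ in the upper bound.
\end{remark}

\section{Further properties of the sufficient conditions}\label{sec:prop}

For computable $T\in(0,1)$ it is known that the first $n$ bits of $Z(T)$ have
complexity $Tn+O(1)$; see Tadaki \cite{T12c} and the related work of Calude,
Hay, and Stephan \cite{CHS11}.
The sequence $\{t_k\}$ gives equally precise estimates for the fixed points.
To our knowledge they have not been recorded before.

We need the Kraft--Chaitin theorem \cite{C75,DH10} in the following form:
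if $P\subset\N\times\X$ is recursively enumerable and
$\sum_{(m,s)\in P}2^{-m}<\infty$, then $H(s)\le m+O(1)$ for all $(m,s)\in P$.

\begin{theorem}\label{thm:exact}
Let $T\in(0,1)$.
\begin{enumerate}
  \item If $Z(T)$ or $F(T)$ is computable, then $H(T_n)=Tn+O(1)$.
  \item If $E(T)$ or $S(T)$ is computable, then $H(T_n)=Tn+T\log_2n+O(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Section~\ref{sec:solve} the hypothesis of Lemma~\ref{lem} holds, and we keep
the notation of its proof. Only the upper bound has to be improved.
Fix a rational $w\in(T,1)$. In place of $2^m\Omega$ we use
\[
  A_m=\sum_{i=1}^\infty\min\{1,2^{(m-\ell_i)/w}\}\qquad(m\in\N).
\]
Summing separately over $m\ge\ell_i$ and over $m=\ell_i-d$ with $d\ge1$, we get
\[
  \sum_m2^{-m}A_m\le
  \sum_i2^{-\ell_i}\Bigl(2+\sum_{d\ge1}2^{-d(1/w-1)}\Bigr)<\infty.
\]
The pairs $(m,j)\in\N^2$ with $j<A_m$ form a recursively enumerable set, with at
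most $A_m+1$ members for each $m$.
By the Kraft--Chaitin theorem each such pair, coded as a string, has complexity
at most $m+O(1)$.

For large $n$, put $m=\lceil Tn+aT\log_2n\rceil$ and $j=\lceil A_m\rceil-1$.
Given $(m,j)$, find $k\ge k_0$ such that the first $k$ terms of $A_m$ sum to
more than $j$.
The other terms sum to less than $1$, so $\ell_i>m$ for all $i>k$, and
$\sum_{i>k}2^{-\ell_i/w}<2^{-m/w}$. As in \eqref{tail},
\[
  R_k\le m^a2^{-m(1/T-1/w)}\sum_{i>k}2^{-\ell_i/w}\le m^a2^{-m/T}\le2^{-n}.
\]
Thus $0<t_k-T\le K2^{-n}$, and consequently $m/t_k-a\log_2m=n+O(1)$.
So $n$ is computed from $(m,j)$ and a bounded integer.
With a second bounded integer we compute $T_n$, as in Lemma~\ref{lem}.
By \eqref{H1}, $H(T_n)\le m+O(1)$.
\end{proof}

The two estimates in Theorem~\ref{thm:exact} are incompatible, and the first
rules out Chaitin $T$-randomness.

\begin{corollary}
Let $T\in(0,1)$, and suppose that $Z(T)$ or $F(T)$ is computable.
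Then $T$ is not Chaitin $T$-random, and neither $E(T)$ nor $S(T)$ is
computable.\qed
\end{corollary}

Thus the word ``weakly'' cannot be removed from Theorem~\ref{thm:Z} or
Theorem~\ref{thm:F}.
The corollary also strengthens two results in the last section of \cite{T12},
which exclude the simultaneous computability of $Z(T),E(T),S(T)$ and of
$F(T),E(T),S(T)$.

\end{document}
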